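# EBB: A Tight Factor of Four for Online Synchronization of Stale Embeddings on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding caches such as HET save communication by letting each read miss a bounded number of every other worker's updates. We ask how much communication this guarantee requires, counting vector transfers and comparing with a schedule that knows all future accesses. We propose EBB, a deterministic online protocol for tree networks whose nodes can store and add vectors. With unbounded caches, EBB uses at most four times the optimal traffic on every link, for every workload and staleness bound. The constant is best possible: on a parameter server, the optimal randomized ratio tends to four as the number of workers and the staleness bound grow. In the same parameter server model, we show that with at least three workers, doubling the staleness bound is necessary and sufficient to match the offline optimum. We also determine the optimal traffic under independent, equal-rate accesses up to constant factors. Finally, for bounded LRU caches, we construct workloads on which HET with threshold $\theta$ and $N$ workers sends $\Omega(\min\{\theta,N\})$ times as many vectors as EBB.

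## 1 Introduction

An embedding model keeps one trainable vector, or *row*, for each value of a categorical feature. A training step reads a few rows and adds an update to each. When many workers share the table, moving these rows can take much longer than computing with them.

HET, by Miao et al. [1], addresses this cost with a write-back cache at every worker. Stale Synchronous Parallel [2] measures staleness in iterations, whereas HET measures it separately for each row, by that row's updates. Its stated guarantee is that a reader lags at most $2\theta$ clock ticks behind any other worker, where $\theta$ is a user-chosen threshold. Miao et al. report savings of up to 88% of embedding traffic.

However, a saving over an uncached system does not say how much of the remaining traffic is necessary. Another protocol could choose better moments to write back and to fetch. It could also look ahead in the training data, as Bagpipe does [3]. The natural benchmark is therefore the cheapest schedule that meets the staleness guarantee with full knowledge of the future.

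In this paper, we propose **EBB** (**E**poch-**B**ased write-**B**ack) and determine how closely an online protocol can follow that benchmark. The key observation is that in training, *every writer is also a reader*. The cost of collecting a worker's pending updates can thus be charged to a fetch that even the offline schedule must perform.

We obtain the following results. All except the comparison with HET assume unbounded caches, and all except the first concern the parameter server topology.

First, EBB is **4-competitive on every link** of every tree, whatever the depth, the number $N$ of workers and the staleness tolerance $s$ (Theorem 1).

Second, **four is optimal**. Every randomized online protocol has ratio at least $4-O(1/s+1/\sqrt N)$. The limit remains four if the protocol is allowed staleness $s+o(s)$ (Theorem 2).

Third, **HET can be improved by an unbounded factor**. With identical LRU caches, it can send $\Omega(\min\{\theta,N\})$ times as much as EBB with tolerance $\theta$ (Theorem 3). Moreover, no online protocol has a constant ratio at equal staleness if workers transfer a row only while accessing it (Theorem 4).

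Finally, we determine **what staleness buys**. For $N\ge3$ and $s\ge1$, an online protocol can match the offline optimum for tolerance $s$ exactly when it is allowed tolerance at least $2s$ (Theorem 5). If each worker independently accesses a row with probability $p$ per round, the best possible saving over uncached training is a factor

$$\Theta\big(\max\{1,\ (s+1)p,\ (s+1)N^{-1/(s+1)}\}\big)$$

(Theorem 6).

## 2 Preliminary

### 2.1 Distributed Training

**Workloads.** The network is a tree containing a server, $N$ workers and possibly relay nodes. Every node can store and add vectors. The parameter server topology is the *star* centered at the server. Costs add over rows, so we consider one row unless stated otherwise. Storage is unbounded except in Section 4.2 and Theorem 3.

A workload is a sequence $\sigma=(A_1,\dots,A_T)$ of sets of workers. In round $t$, each worker in $A_t$ *accesses* the row: it reads the row and then produces one additive update.

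**Transfers.** Communication takes place between rounds, and *gap* $t$ precedes round $t$. A transfer crosses one link and costs 1. A *schedule* lists the transfers of each gap in order. Messages containing only keys or counters are free. On the star, a transfer toward the server is a *push* and a transfer away from it is a *pull*.

Initially, only the server knows the row's initial value. A worker knows its own updates. We let a transfer convey everything the sender knows about the row, which only strengthens our lower bounds. Our protocols need just one vector per transfer.

In fact, every schedule on the star can be executed with one vector per transfer. A push sends the sum of the worker's unpushed updates, which the server adds to its value. A pull returns the server's value, to which the worker adds its unpushed updates.

**Definition 1 ($s$-consistency).** An update is *$s$-due* once its author has produced at least $s$ further updates. A schedule is *$s$-consistent* if, at every read, the reader knows the initial value and all $s$-due updates.

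Thus a read misses at most the last $s$ updates of each other worker.

**Competitive ratio.** Let $\mathrm{OPT}_s(\sigma)$ be the least cost of an $s$-consistent schedule. Let $\mathrm{OPT}_s^\ell(\sigma)$ be the least number of transfers that such a schedule can make on link $\ell$.

An online protocol learns $A_t$ during gap $t$. Following Sleator and Tarjan [4], it is *$c$-competitive* if its expected cost is at most $c\,\mathrm{OPT}_s(\sigma)+\beta$ for every fixed $\sigma$, with $\beta$ independent of $\sigma$. For $S\ge s$, let $\rho(N,s,S)$ be the infimum of $c$ over randomized online protocols on the star that are always $S$-consistent.

### 2.2 The HET Cache

In HET [1], the server keeps a clock $c_g$ for each row, and each cached copy has clocks $c_s$ and $c_c$. A fetch sets $c_s=c_c=c_g$. An update increments $c_c$. A write-back sets $c_g\leftarrow\max(c_g,c_c)$. A cached copy may be read if

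$$c_c\le c_s+\theta\qquad\text{and}\qquad c_g\le c_c+\theta. \tag{1}$$

Otherwise it is written back and fetched again. A row is also written back when it is evicted for lack of space.

Definition 1 of [1] requires a reader to see worker $j$'s updates up to $2\theta$ ticks before $j$'s current clock. Each update advances that clock, so the requirement implies $2\theta$-consistency. Our lower bounds with $s=2\theta$ therefore apply to every protocol that meets it.

### 2.3 Problems and Opportunities

**Competitive replication.** Constant ratios on trees are known for file allocation [5, 6], including link by link [7], and for aggregation [8]. These results compare against schedules that serve fresh values. Such schedules can cost a factor of order $s$ more than $\mathrm{OPT}_s$, for example when all workers access the row in every round. Divergence caching [9] allows a client to miss some of a server's updates, but does not choose when several writers should write back. Yu and Vahdat [10] give protocols that bound numerical error with many writers. We know of no earlier competitive bound for Definition 1.

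**Hidden deadlines.** A pending update has a deadline that depends on its author's future accesses. Our problem therefore resembles non-clairvoyant multi-level aggregation, whose optimal ratio on $n$-node trees is $\Theta(\sqrt n)$ [11, 12, 13]. Our lower bounds borrow from that work the idea of hiding which pending items will become urgent.

**Reads before writes.** A worker cannot create a pending update without first reading a sufficiently fresh value. This permits a two-phase charging argument like the one for marking algorithms in paging [14], and leads to a constant ratio. EBB's mechanisms also have precedents. COUP [15] buffers commutative updates and collects them by a reduction, and AdaPM [16] switches between replicating and relocating a parameter.

## 3 EBB Design

### 3.1 Cache Management

EBB divides each row's history into *epochs*. At the start of an epoch, one node, the *owner*, holds the *base value* $\mathbf b$. This is the initial value plus all updates of earlier epochs. The first owner is the server.

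The nodes holding $\mathbf b$ form a subtree $Q$, which initially contains only the owner. Each worker $i$ in $Q$ also keeps the sum $\mathbf d_i$ and the number $n_i$ of its updates in the current epoch. Both start at zero.

### 3.2 Read/write Protocols

`Read(i)`: If $i\notin Q$, copy $\mathbf b$ along the path from $Q$ to $i$ and add this path to $Q$. Return $\mathbf b+\mathbf d_i$.

`Write(i, update)`: Add the update to $\mathbf d_i$ and increment $n_i$.

`Recall()`: This runs after any round in which some counter reaches $s+1$.

1. Choose a worker $j$ with $n_j=s+1$ and root $Q$ at $j$.
2. From the leaves inward, every other node of $Q$ sends its parent the sum of its own pending updates and the vectors received from its children.
3. Worker $j$ adds the received vectors and $\mathbf d_j$ to $\mathbf b$.
4. All other copies are dropped and all sums and counters are reset. A new epoch begins with owner $j$.

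### 3.3 Cache Consistency Guarantee

**Lemma 1.** *EBB is $s$-consistent.*

*Proof.* A read includes the initial value, all updates of earlier epochs, and the reader's own updates. At the start of any round, each worker has made at most $s$ updates in the current epoch, so none of those is $s$-due. ∎

### 3.4 Communication Analysis

Let $o_e$ be the owner in epoch $e$. Let $Q_e$ be the smallest subtree containing $o_e$ and all workers that access the row in that epoch. This is the final value of $Q$. The last epoch may be incomplete. For a link $\ell$, define

$$m_\ell=\big|\{e:\ell\in Q_e\}\big|.$$

**Lemma 2.** *Every $s$-consistent schedule makes at least $m_\ell/2$ transfers on $\ell$.*

*Proof.* Let epoch $e$ consist of rounds $a_e,\dots,b_e$. Define its *witness* to be the initial value if $e=1$, and otherwise the first update made by $o_e$ in epoch $e-1$. For $e\ge2$, the owner $o_e$ made $s+1$ updates in epoch $e-1$, so the witness is $s$-due throughout epoch $e$.

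Suppose $\ell\in Q_e$. Then $\ell$ separates $o_e$ from some reader in epoch $e$, and the witness must cross $\ell$ before that read. For $e\ge2$, this happens in a gap in $(a_{e-1},b_e]$. For $e=1$, it happens in a gap in $[1,b_1]$.

These intervals are disjoint for epochs of the same parity. One parity accounts for at least half of the $m_\ell$ epochs. ∎

**Theorem 1 (Per-link Guarantee).** *On every tree, for every $s\ge0$, workload $\sigma$ and link $\ell$, the number $\mathrm{EBB}^\ell(\sigma)$ of transfers that EBB makes on $\ell$ satisfies*

$$\tfrac12m_\ell\ \le\ \mathrm{OPT}_s^\ell(\sigma)\ \le\ \mathrm{EBB}^\ell(\sigma)\ \le\ 2m_\ell .$$

*In particular, EBB is 4-competitive with no additive constant.*

*Proof.* In epoch $e$, each link of $Q_e$ is used once to copy the base value and at most once in `Recall`. No other link is used. Lemmas 1 and 2 give the remaining inequalities. ∎

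Since the bound holds link by link, it also holds for any nonnegative link prices and for the maximum link load.

**Coding across rows.** Lemma 2 extends to coded messages. Let initial values and updates be arbitrary elements of a finite abelian group $\Gamma$. Consider a deterministic protocol whose messages are arbitrary functions of the sender's information about all rows. Assume that reads return exact sums, and that the workload alone determines message times, message lengths and the updates included in each read. Then $\ell$ carries at least $\frac12\sum_{\text{rows}}m_\ell\log_2|\Gamma|$ bits.

To prove this, keep for each row the witnesses of the larger parity class in Lemma 2. Consider those originating on one side of $\ell$, and set all other inputs to zero. Each corresponding read on the far side equals its witness plus earlier kept witnesses of the same row. These reads determine the witnesses, and are themselves determined by the bits sent to the far side. That direction therefore carries at least $\log_2|\Gamma|$ bits per witness. Adding the two directions gives the bound.

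## 4 EBB Implementation

### 4.1 Control Messages

HET contacts the server on each cache hit to check (1). An EBB hit needs no validation, provided that recalls finish within the barrier between rounds.

Nodes outside $Q$ keep a pointer toward $Q$, as in Raymond's algorithm [17], and forward at most one request per epoch. Announcing a recall and electing the new owner take a constant number of short messages per link of $Q$. EBB thus sends $O(1)$ control messages per vector transfer.

### 4.2 Cache Strategies

Now give each worker on the star a bounded cache and a replacement policy. Simulate the unbounded EBB schedule with three changes: pull on a miss, push on an eviction, and omit simulated transfers involving a worker that does not hold the row. The counter of an evicted row is left with the server.

**Lemma 3.** *The resulting protocol is $s$-consistent. If the replacement policies incur $F$ misses in total, its cost exceeds that of unbounded EBB by at most $2F$.*

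*Proof.* We maintain two invariants. The server, and each worker holding the row, knows at least what it knows in the simulation. For each worker not holding the row, the real server knows at least what that worker knows in the simulation.

Updates, executed transfers and omitted transfers preserve both invariants. So do the push on an eviction and the pull on a miss. A reader holds the row, so consistency follows from Lemma 1. There are $F$ additional pulls and at most $F$ additional pushes. ∎

Let $F^*$ be the least number of row loads possible with the given capacities. Every $s$-consistent schedule with these caches costs at least $\max\{\mathrm{OPT}_s,F^*\}$. Hence policies with $F\le\alpha F^*$ give ratio at most $4+2\alpha$.

Section 4.3 of [1] leaves expiration out of the replacement policy because it is hard to predict. With EBB, doing so loses only a constant factor in the competitive ratio.

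## 5 Lower Bounds and Comparisons

All results in this section concern the star. Several proofs use a random workload made of $K$ phases. Averaging the definition of competitiveness over such a workload and letting $K\to\infty$ removes the additive constant.

### 5.1 Comparison with All Online Protocols

EBB may pull twice and push twice where the offline schedule pulls once. We show that each of these four transfers can be forced.

**Theorem 2 (Optimality of Four).** *Let $n\ge1$ and $\delta\ge0$ be integers. If $N\ge(n+1)^2$ and $s\ge2n(\delta+1)$, then*

$$4\ \ge\ \rho(N,s,s+\delta)\ \ge\ \frac{4n^2}{n^2+14n+2}\ \ge\ 4-\frac{56}{n}.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, put $S=s+\delta$.

**Workload.** Use a worker $z$ and disjoint sets $H,W,B_1,\dots,B_n$ of $n$ further workers each.

A *visit* by a set of workers consists of $\delta+1$ consecutive rounds in which exactly that set accesses the row. The updates of one worker in one visit form a *packet*. A node *has* a packet if it knows the packet's first update.

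To *release* a packet, its author accesses the row alone until exactly $s$ of its updates follow the packet. At that point the packet's first update is $S$-due. The author's $s$-due updates are exactly those up to the end of the packet.

In each phase, choose $h_r\in H$ and $g_r,g'_r\in B_r$ independently and uniformly, for $r=1,\dots,n$. The phase has four steps.

1. Worker $z$ accesses the row $S+1$ times.
2. For $r=1,\dots,n$: $H$ visits, and then $B_r$ visits.
3. For $r=1,\dots,n$: release the $r$-th packet of $h_r$; let $B_r$ visit again; release the first packet of $g_r$; let $W$ visit.
4. For $r=1,\dots,n$: release the second packet of $g'_r$; let $W$ visit.

Packets are numbered within the phase. Within a phase, no worker visits after one of its own releases, and each worker's packets are released in the order they were produced. Together with $s\ge2n(\delta+1)$, this makes every release well defined.

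**Online cost.** We use the following *test* repeatedly. Let $P$ be a set of $n$ packets with distinct authors. One of them, chosen uniformly and independently of the history through round $t_0$, is released after $t_0$. A set $X$ of $n$ workers, containing none of the authors, then reads in round $t_1$.

Let $U$ be the number of packets of $P$ that the server has at round $t_0$. Let $V$ be the number of pulls by $X$ in the gaps $(t_0,t_1]$. Given the history through $t_0$, the server lacks the chosen packet with probability $1-U/n$. In that event no member of $X$ has it either, so all $n$ members must pull. Therefore

$$\mathbb E[U+V]\ \ge\ \mathbb E\big[U+n(1-U/n)\big]\ =\ n. \tag{2}$$

For each $r$, apply (2) to these three tests.

| Packets $P$ | Readers $X$ | Round $t_0$ | Round $t_1$ |
|---|---|---|---|
| $r$-th packets of $H$ | $B_r$ | last of $B_r$'s first visit | last of its second visit |
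| first packets of $B_r$ | $W$ | last before iteration $r$ of Step 3 | last of that iteration |
| second packets of $B_r$ | $W$ | last before iteration $r$ of Step 4 | last of that iteration |

Charge each packet counted in some $U$ to the push that first delivered it. That push lies within the phase. In the first two kinds of test, $t_0$ precedes the author's next packet, so no push is charged twice. The pulls counted by different tests belong to different workers or to disjoint intervals.

In addition, every member of $B_r$ must pull before its first visit, to obtain the first update of Step 1. No test counts these $n^2$ pulls. The expected cost of a phase is therefore at least $3n\cdot n+n^2=4n^2$.

**Offline cost.** Knowing the random choices, use the following schedule. In each gap, pushes precede pulls.

| Transfers | Cost per phase |
|---|---|
| $z$ pulls before Step 1 and pushes after it | $2$ |
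| $H$ pulls before Step 2 | $n$ |
| each $B_r$ pulls just before its first visit | $n^2$ |
| $W$ pulls before Step 3 and before Step 4 | $2n$ |
| each of the $3n$ chosen packets is pushed just after its visit | $3n$ |
| its author pulls just before its release | $3n$ |
| $H$, $W$ and all $g_r,g'_r$ push at the end of the phase | at most $4n$ |
| all members of all $B_r$ push after every $n$-th phase | at most $n$, amortized |

The cost of $K$ phases is at most $(n^2+14n+2)K$.

It remains to check $s$-consistency. At the start of a phase, only members of the sets $B_r$ have unpushed updates, at most $2(n-1)(\delta+1)$ each. None of these is $s$-due, so the reads of Step 1 are valid.

Until its first release in the phase, a worker other than $z$ has at most $2n(\delta+1)\le s$ updates that were not on the server when the phase began. None of these is $s$-due. Hence, at any read after Step 1, each $s$-due update of another worker either was on the server after $z$'s push, or lies in or before a packet already released.

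Every such reader has pulled since $z$'s push. It also knows all packets released before its read:

- Nothing is released before or during Step 2.
- The second visit of $B_r$ follows the releases of packets $1,\dots,r$ from $H$ and of first packets from $B_1,\dots,B_{r-1}$. All were pushed before $B_r$ pulled.
- Every packet released in Step 3 or Step 4 was pushed before $W$'s pull for that step.
- A worker performing a release has just pulled, and nobody else updates during the release.

The schedule is thus $s$-consistent, and comparing the two costs proves the theorem. ∎

The theorem also holds if the protocol sees any fixed number of rounds ahead. Insert that many empty rounds between consecutive rounds of the workload, and the lookahead reveals nothing beyond the next nonempty round.

### 5.2 Comparison with HET

When different workers fetch, update and evict a row in succession, HET's global clock adds up their update counts. It then invalidates copies that are close to every individual writer.

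**Theorem 3 (Gap to HET).** *Let $\theta\ge0$, $1\le n\le s$, $g=\lceil(\theta+2)/s\rceil$ and $N=2gn$. Give the workers LRU caches of any common positive capacity. There are arbitrarily long workloads on which HET with threshold $\theta$ makes at least $n/12$ times as many transfers as EBB with tolerance $s$.*

*Proof.* First take capacity one. There are $gn$ *readers*, and $gn$ *writers* divided into $n$ groups of size $g$. All share a row $x$, and each writer has a private row.

A phase has $n$ stages. In stage $r$, the writers of group $r$ take turns. In its turn, a writer accesses $x$ exactly $s$ times and then accesses its private row once. After these turns, all readers access $x$ once. Run $K$ phases.

In HET, a writer's turn begins by fetching $x$ and ends by evicting it. The turn raises $c_g$ by $s$, whether or not it includes intermediate write-backs. The writers of a stage therefore raise $c_g$ by $gs\ge\theta+2$.

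A reader that fetched in the previous stage has $c_c=c_s+1$. At its next access, $c_g\ge c_s+\theta+2$, so (1) fails. By induction, every reader access causes a fetch. HET makes at least $nNK/2$ transfers.

Now consider unbounded EBB. Each worker updates $x$ at most $s$ times per phase, so no completed epoch lies within one phase. Hence at most one epoch ends in each phase, and none ends in the first. There are at most $K$ epochs, costing at most $2NK$ in total. Each private row costs at most 2 over the entire workload, which adds $N$.

The caches incur $NK+N/2$ misses. By Lemma 3, EBB's total cost is at most $4NK+2N\le6NK$, giving the ratio $n/12$.

For capacity $C$, replace each row by $C$ rows that are always accessed together. Both costs are multiplied by $C$. ∎

For $s=\theta\ge2$, the gap is at least $\min\{\theta,\lfloor N/4\rfloor\}/12$, although EBB permits only half the staleness stated for HET. The gap remains $\Omega(\min\{\theta,N\})$ when $s$ is any fixed fraction of $\theta$.

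EBB can ask an idle worker for its pending updates. We next show that a constant ratio at equal staleness requires transfers involving idle workers. Call a protocol *client-driven* if a worker transfers a row only just before reading it or just after writing it. Transfers after a write are made before the next access set is revealed. HET is client-driven whenever its caches do not overflow.

**Theorem 4 (Client-driven Protocols).** *Let $1\le n\le s$ and $N\ge2n+1$. Every randomized online protocol that is client-driven and $s$-consistent has competitive ratio at least $n/12$. This holds even against client-driven offline schedules.*

*Proof.* Use a worker $z$ and disjoint sets $G,W$ of $n$ further workers each. In a phase, $z$ first accesses the row $s+1$ times. Next, $G$ accesses it jointly for $u$ rounds, where $u$ is drawn uniformly from $\{1,\dots,n\}$. Then each $a\in G$ in turn accesses it alone $s$ times, and after each such run $W$ accesses it once.

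Fix $a\in G$. Let $\pi_v$ be the probability that $a$ pushes just after joint round $v$, conditional on $u\ge v$. The protocol cannot yet tell whether $u=v$, so the probability is the same conditional on $u=v$.

If $a$ does not push just after round $u$, its last joint update cannot reach the server until its solo run is about to begin. That update is $s$-due after the run. All $n$ members of $W$ must therefore pull just before their following access. The expected number of these pushes and pulls is at least

$$\sum_{v=1}^n\Big(\pi_v\frac{n-v+1}{n}+\frac{1-\pi_v}{n}\cdot n\Big)\ \ge\ \sum_{v=1}^n\frac{n-v+1}{n}=\frac{n+1}{2}.$$

Different workers $a$ account for different transfers, so a phase costs at least $n(n+1)/2$ in expectation.

Offline, $z$ pulls before its run and pushes after it. Each $a\in G$ does the same for both its joint run and its solo run. Each member of $W$ pulls before its first access and pushes after its last. This schedule is client-driven and costs $6n+2$ per phase.

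Every worker's first pull supplies all updates of earlier phases. Among the phase's own updates, only $z$'s first update and the joint updates ever become $s$-due during the phase. The former is included in the first pulls of $G$ and $W$. The latter become due only in solo runs, and are included in $W$'s pull and in the pulls before the solo runs. So the schedule is $s$-consistent, and the ratio is at least $n(n+1)/(12n+4)\ge n/12$. ∎

### 5.3 Staleness Sensitivity

By Theorem 2, a small relative increase in tolerance leaves the worst-case ratio near four. Doubling the tolerance brings it down to one.

**Theorem 5 (Doubling Threshold).** *Let $S\ge s\ge0$ and $q=\lceil(s+1)/(S-s+1)\rceil$.*

*(a) A deterministic online $S$-consistent protocol makes at most $q\,\mathrm{OPT}_s^\ell+q-1$ transfers on each link $\ell$. In particular, for $S\ge2s$ it never exceeds the offline optimum on any link.*

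*(b) If $N\ge3$ and $S<2s$, then $\rho(N,s,S)\ge16/15$.*

*Proof.* (a) Put $\delta=S-s$. In gap $t$, apply two rules in order. First, worker $j$ pushes if it has more than $\delta$ unpushed updates and $A_t$ contains another worker. Second, each $i\in A_t$ pulls if it has never pulled, or if some other worker has made more than $s$ updates since $i$'s last pull. The counts are maintained by control messages.

When $i$ pulls, it misses at most $\delta$ updates of each other worker. At its reads before the next pull, each of those workers has made at most $s$ more. The protocol is therefore $S$-consistent.

Fix any $s$-consistent schedule for comparison. Suppose our protocol pulls for $i$ in gaps $t_1<t_2<\cdots$. The comparison schedule must pull for $i$ by gap $t_1$. It must also pull in each interval $(t_r,t_{r+1}]$, since another worker made $s+1$ updates between these gaps and $i$ reads in round $t_{r+1}$. So it pulls at least as often as we do.

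Suppose our protocol pushes for $j$ in gaps $u_1<u_2<\cdots$, and put $u_0=0$. Between $u_r$ and $u_{r+q}$, worker $j$ makes at least $q(\delta+1)\ge s+1$ updates, and another worker reads in round $u_{r+q}$. The comparison schedule must push for $j$ in $(u_r,u_{r+q}]$. If it pushes $P$ times, we therefore push at most $qP+q-1$ times.

(b) Here $s\ge1$. Use workers $z,j,i$, and write $j^a$ for $a$ consecutive accesses by $j$ alone. A phase is

$$z^{S+1}\quad j^{s}\quad i\quad [\,j^{s}\,]\quad i^{S+1}\quad j^{S+1},$$

where the bracketed run is included independently with probability $1/2$.

The runs of length $S+1$, together with the initial value, force seven distinct transfers:

- a pull by $z$ before its run;
- a push by $z$, and pulls by $j$ and $i$, to deliver $z$'s first update before their first accesses;
- a push by $i$ and a pull by $j$, to deliver the first update of $i$'s long run;
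- a push by $j$, to deliver the first update of its final run before the next phase.

Only the last of these can be omitted, and only in the final phase.

Without the bracketed run, these seven transfers suffice for $s$-consistency, with each push placed at the end of its run and each pull just before the read it serves. With the bracketed run, one more push suffices: $j$ pushes just before $i$'s pull. The expected offline cost per phase is at most $15/2$.

An online protocol that pushes for $j$ between $j$'s first access and $i$'s first access pays one extra transfer. Suppose it does not. With probability $1/2$ the bracketed run occurs, and $j$'s first update is then followed by $2s-1\ge S$ others. This forces an extra push by $j$ and an extra pull by $i$ before $i$'s long run. In both cases the expected extra cost is at least 1.

Thus $K$ phases cost at least $8K-1$ in expectation, and the ratio is at least $16/15$. ∎

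### 5.4 Scalability

Theorem 1 reduces the estimation of the offline optimum to a calculation about epochs. For random accesses, the epoch length is a version of the multiple birthday problem of Klamkin and Newman [18]. We prove the estimates that we need directly.

**Theorem 6 (Independent Accesses).** *Let $N\ge2$, $s\ge0$ and $0<p\le1$. Suppose each worker accesses the row in each round independently with probability $p$. Put*

$$\kappa=\max\big\{1,\ (s+1)p,\ (s+1)N^{-1/(s+1)}\big\}.$$

*Almost surely, for all sufficiently large $T$, both $\mathrm{OPT}_s$ and the cost of EBB over $T$ rounds are $\Theta(pNT/\kappa)$, with absolute implied constants.*

*Proof.* Put $k=s+1$, $x=N^{-1/k}$ and $\lambda=k\max\{1,x/p\}$, so that $\kappa=\max\{1,p\lambda\}$. Let $L$ be the length of an epoch and $M$ the number of links in its tree $Q_e$. After the first epoch, the pairs $(L,M)$ are independent and identically distributed, by symmetry among the workers.

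**Epoch length.** Let $t_0=\lceil\lambda/6\rceil$. If $x\le p$, then $L\ge k\ge t_0$. Otherwise, $t_0-1\le kx/(6p)$, and a union bound gives

$$\Pr[L<t_0]\le N\binom{t_0-1}{k}p^k\le N\Big(\frac{3(t_0-1)p}{k}\Big)^k\le N(x/2)^k\le\frac12 .$$

In both cases $\Pr[L\ge t_0]\ge1/2$, so $\mathbb EL\ge\lambda/12$.

If $x>1/2$, considering one worker gives $\mathbb EL\le k/p\le2\lambda$. If $x\le1/2$, let $w=\lceil2x/p\rceil$. A given worker accesses the row within $w$ rounds with probability at least $1-\exp(-2x)\ge x$. It does so in each of $k$ consecutive such intervals with probability at least $x^k=1/N$.

Hence, in any $kw$ rounds, some worker makes $k$ accesses with probability at least $1-(1-1/N)^N\ge1/2$. It follows that $\mathbb EL\le2kw\le6\lambda$.

**Epoch size.** We have $M\le N$. Also, $M$ is at most twice the number of accesses in the epoch, whose expectation is $pN\,\mathbb EL$ by Wald's identity. Thus $\mathbb EM\le12N\min\{1,p\lambda\}$.

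For the reverse bound, fix a worker other than the owner. It accesses the row within $t_0$ rounds of the epoch's start with probability at least

$$1-\exp(-p\lambda/6)\ \ge\ \tfrac17\min\{1,p\lambda\}.$$

Independently, with probability at least $1/2$, no other worker makes $k$ accesses in the first $t_0-1$ rounds. When both events occur, this worker's link belongs to $Q_e$. Summing over the $N-1$ such workers gives $\mathbb EM\ge N\min\{1,p\lambda\}/28$.

By the renewal-reward theorem, almost surely

$$\frac1T\sum_\ell m_\ell\ \longrightarrow\ \frac{\mathbb EM}{\mathbb EL}=\Theta\Big(\frac{N\min\{1,p\lambda\}}{\lambda}\Big)=\Theta\Big(\frac{pN}{\kappa}\Big).$$

Theorem 1 completes the proof. ∎

Uncached training makes two transfers per access, so the best possible saving is a factor $\Theta(\kappa)$. A saving of order $s$ for every popularity $p$ is possible exactly when $s=\Omega(\log N)$. For fixed $s$ and $p\le1/(s+1)$, the saving falls to an absolute constant as $N$ grows, even with unlimited memory and full knowledge of the future.

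## 6 Conclusion

With unbounded caches on a tree, the traffic needed for per-embedding bounded staleness is determined up to constant factors by a simple count over epochs. EBB stays within a factor of four of the offline optimum on every link, and no online protocol achieves a smaller constant for all $N$ and $s$. HET can exceed EBB's traffic by an unbounded factor.

These results concern vector transfers, and make no claim about training accuracy or elapsed time. The lower bound of four and the gap to HET are asymptotic worst-case statements, so they do not predict a gain on the eight-worker benchmarks of [1]. The exact ratio remains open for fixed $N$ and $s$, and when $S/s$ lies strictly between one and two.
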